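# Learning Sat-k-DNF formulas in time subexponential in k

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study Sat-$k$-DNF formulas, in which no assignment satisfies more than $k$ terms. For formulas with $s$ terms and $n$ variables, the known algorithms based on multiplicity automata take time $\mathrm{poly}(n)\,2^{O(k\log s)}$. We show that these formulas are exactly learnable from membership and equivalence queries in expected time $\mathrm{poly}(n)\,2^{O(\sqrt k\,\log^3 s)}$. They are therefore PAC learnable with membership queries, under every distribution, with the same dependence on $n$, $s$ and $k$. The same bound follows for unions of $k$ decision trees. We also show that, if local pseudorandom generators exist, no running time of the form $\varphi(k)\,\mathrm{poly}(n,s)$ is possible.

## 1 Introduction

The distribution-free learning of Sat-$k$-DNF formulas has so far rested mainly on linear algebra. Bergadano, Catalano and Varricchio [7] reduced the problem to learning multiplicity automata, and obtained PAC learnability with membership queries for constant $k$. Their algorithm takes time $(ns)^{O(k)}$ for $s$ terms and $n$ variables. With the exact learner of Beimel et al. [6] and inclusion–exclusion, the bound becomes $\mathrm{poly}(n)\,s^{O(k)}$. It is also shown in [6] that automata of polynomial size do not suffice for unbounded $k$. Other results need further restrictions, such as few occurrences of each variable [1] or terms of equal length [3].

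One can also ignore $k$ and use an algorithm for general DNF. The best published bounds we know are:

1. $2^{O(n^{1/3}\log n\log s)}$, by Klivans and Servedio [13];
2. $\mathrm{poly}(n)\,2^{\tilde O(\sqrt s)}$, by Alman, Nadimpalli, Patel and Servedio [2].

Here we learn arbitrary Sat-$k$-DNF formulas exactly, in expected time
$$\mathrm{poly}(n)\,2^{O(\sqrt k\,\log^3 s)}.$$
To our knowledge this is the first improvement of the linear dependence on $k$ in the exponent of [7, 6]. It is faster than $s^{O(k)}$ once $k=\omega(\log^4 s)$; we claim no improvement for smaller $k$. For $s=n$ and $k=n^{1/3}$, the earlier bounds give $2^{\tilde O(n^{1/3})}$ at best, and ours is $2^{\tilde O(n^{1/6})}$. For $k=\log n$ and $s=2^{(\log n)^{1/6}}$, the earlier bounds are superpolynomial and ours is polynomial. The case $k=s$ recovers the theorem of [2].

The idea is as follows. Membership queries shrink a negative example to a set of variables that is fractionally covered, with total weight $2k$, by members of a small unknown family. We never find this family. Instead we grow a two-player game in which, given a negative example, a prover can refute any fixed term with probability at least $1/(4k)$. Chebyshev polynomials amplify this gap with degree $O(\sqrt k\log s)$. The resulting polynomial is nearly convex in the prover's strategy. This lets a perceptron learn it, although the hypothesis has to find its own strategy without queries.

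Several ingredients come from earlier work. Moving an example towards a fixed assignment comes from Bshouty's monotone theory [9]. Our anchors are a variant of the random sweeps of Blum and Rudich [8] and the stems of [2]. Chebyshev polynomials are applied to DNF in [13, 2]. The game is modelled on Yannakakis's protocol for clique versus independent set [20]. Other tools are credited where they are used.

## 2 Preliminaries

The target $f$ is a DNF with at most $s$ terms, $s\ge2$, over variables indexed by $[n]$. Every assignment satisfies at most $k$ terms, where $1\le k\le s$. We discard contradictory terms. An assignment $y$ is *positive* if $f(y)=1$ and *negative* otherwise.

The learner is given $n$, $s$ and $k$. A membership query returns $f(y)$. An equivalence query proposes a Boolean circuit and returns either success or a counterexample, which may depend on the whole past. An exact learner yields a PAC learner with membership queries, by testing each hypothesis on random examples [4].

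We write $\mathrm{var}(T)$ for the variables of a term $T$, and $y^i$ for $y$ with bit $i$ flipped. Let $\Delta(a,y)=\{i:a_i\ne y_i\}$. If $a$ satisfies $T$, then $y$ satisfies $T$ exactly when $\Delta(a,y)\cap\mathrm{var}(T)=\emptyset$. The logarithm $\log$ is binary.

We use two known results.

**Fact 1** (Harutyunyan, Le, Newman and Thomassé [12, Theorem 1.1]). *Suppose a nonempty digraph has no independent set of size greater than $k$. Then one can choose a random vertex $i$ so that each vertex equals $i$ or is an out-neighbour of $i$ with probability at least $1/(2k)$.*

The statement in [12] excludes pairs of opposite arcs, but one arc of each such pair can be deleted.

**Fact 2** (Koller, Megiddo and von Stengel [14]). *For a two-player zero-sum game in extensive form, with perfect recall and payoffs $0$ and $1$, the value and optimal behaviour strategies can be computed in time polynomial in the size of the game tree.*

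We fix the parameters
$$\gamma=\frac1{4k},\qquad m=\lceil 4k\ln(8s)\rceil,\qquad d=\Big\lceil\sqrt{2m\ln(32sm^2)}\Big\rceil,$$
$$p=s^{15},\qquad \ell=\lfloor\log p\rfloor+1,\qquad D=p^{5\ell+2},\qquad L=(D+1)^d,\qquad M=L^{10}.$$
Thus $d=O(\sqrt k\log s)$, $D=2^{O(\log^2s)}$ and $M=2^{O(\sqrt k\log^3s)}$. Since $s$ is only an upper bound, we assume throughout that it exceeds a suitable absolute constant. In particular $m\le s^2$ and $1+\ln M\le s$.

## 3 Reduction to few variables

Let $a$ be positive and $y$ negative. Start with $z=y$. As long as some $i\in\Delta(a,z)$ has $f(z^i)=0$, replace $z$ by $z^i$ for the least such $i$. This takes $O(n^2)$ queries. For the final $z$ put
$$Z(a,y)=\Delta(a,z)\subseteq\Delta(a,y).$$
Let $F_a(T)$ be the set of variables whose literal in $T$ is false at $a$.

**Lemma 1.** *The set $Z=Z(a,y)$ has at most $s$ elements and meets $\mathrm{var}(T)$ for every term $T$ satisfied by $a$. Moreover, there is a random set $N\subseteq Z$, always of the form $F_a(T')\cup\{i\}$ with $T'$ a term of $f$, such that $\Pr[v\in N]\ge2\gamma$ for every $v\in Z$.*

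*Proof.* Since $z$ is negative, $Z$ meets every term satisfied by $a$. For $i\in Z$ choose a term $T_i$ satisfied by $z^i$. Then $z$ violates $T_i$ only at $i$. So the $T_i$ are distinct, $|Z|\le s$, and
$$N_i:=\mathrm{var}(T_i)\cap Z=F_a(T_i)\cup\{i\}.$$
Draw an arc from $i$ to every other element of $N_i$. If $I\subseteq Z$ is independent, flipping all of $I$ in $z$ satisfies every $T_i$ with $i\in I$. Hence $|I|\le k$. Take $N=N_i$, with $i$ given by Fact 1. ∎

Terms violated at a single variable are also exploited in [1], and a similar graph is used for read-$k$ formulas in [17].

For positive $a$, let $S(a)=\{i:f(a^i)=0\}$. This set is contained in $\mathrm{var}(T)$ whenever $a$ satisfies $T$.

**Definition 1.** An assignment $a$ is an *anchor* for $T$ if it satisfies $T$ and $|\mathrm{var}(T)\setminus S(a)|\le s^3$.

**Lemma 2.** *Given a positive $y$, one can find with $n$ queries a positive $a$ which, with probability at least $1/4$, is an anchor for a term satisfied by $y$.*

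*Proof.* Put each variable in a set $Q$ independently with probability $1/(2s)$. Starting at $y$, go once through $Q$ and flip each variable if the result is positive. Let $a$ be the final assignment.

For each term false at $y$, mark one variable at which $y$ violates it. With probability at least $1/2$, $Q$ contains no marked variable. With probability at least $1-s^2e^{-s/2}\ge3/4$, $Q$ meets every set $\mathrm{var}(T)\setminus\mathrm{var}(T')$ of size at least $s^2$, for terms $T,T'$ of $f$. Suppose both events occur.

Every term satisfied by $a$ is then satisfied by $y$. It contains no flipped variable, so it is true throughout the process. Let $T,T'$ be two such terms. A variable of $Q$ in $\mathrm{var}(T)\setminus\mathrm{var}(T')$ would have been flipped, because $T'$ stays true. Hence $|\mathrm{var}(T)\setminus\mathrm{var}(T')|<s^2$.

It follows that all but at most $(s-1)s^2$ variables of $T$ occur in every term satisfied by $a$. If such a common variable $i$ is outside $S(a)$, then $a$ violates some term only at $i$. This happens for at most $s$ variables. Thus $a$ is an anchor for $T$. ∎

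The *state* of the learner consists of a list $A$ of at most $s^6$ distinct positive assignments and a set $W\subseteq[n]$ of size at most $s^{13}$. Put $\Omega=W\cup\{*\}$, where $*$ is a new symbol. For $a\in A$, let $Y_a(y)$ consist of $\Delta(a,y)\cap W$, together with $*$ if $\Delta(a,y)$ meets $S(a)$. Once $S(a)$ is stored, computing $Y_a(y)$ needs no queries. For negative $y$ define
$$Z_a(y)=\begin{cases}\{*\}&\text{if }*\in Y_a(y),\\ Z(a,y)\cap W&\text{otherwise.}\end{cases}$$
Then $Z_a(y)\subseteq Y_a(y)$.

The *$a$-pieces* are $\{*\}$ and the sets $(F_a(T)\cup\{i\})\cap W$, for terms $T$ of $f$ and $i\in[n]$. There are at most $1+s(|W|+1)\le p$ of them. By Lemma 1, for each negative $y$ there is a random $a$-piece $N$ with
$$N\subseteq Z_a(y),\qquad \Pr[v\in N]\ge2\gamma\quad\text{for all }v\in Z_a(y).\tag{1}$$

Call a term $T$ *anchored* if $A$ contains an anchor for it. In that case let $a_T$ be the first such anchor, and put $V_T=(\mathrm{var}(T)\cap W)\cup\{*\}$. Since $S(a_T)\subseteq\mathrm{var}(T)$,
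$$y\text{ satisfies }T\ \Longrightarrow\ Y_{a_T}(y)\cap V_T=\emptyset.\tag{2}$$
The pieces, the anchored terms and the sets $V_T$ are unknown to the learner and occur only in the analysis.

**Definition 2.** A positive assignment is *regular* if it satisfies an anchored term. A negative assignment $y$ is *regular* if $Z_{a_T}(y)\cap V_T\ne\emptyset$ for every anchored $T$. All other assignments are *irregular*.

To *extend* the state by a positive $y$, append the output of Lemma 2 to $A$, unless it is already there. To extend it by a negative $y$, add all the sets $Z(a,y)$, $a\in A$, to $W$. Starting from the empty state, $s^6$ extensions respect the size bounds. We measure progress by
$$\Phi=\sum_{T\text{ anchored}}\Big(1+\big|W\cap(\mathrm{var}(T)\setminus S(a_T))\big|\Big)\le s+s^4.$$

**Lemma 3.** *No extension decreases $\Phi$. An extension by an irregular assignment increases $\Phi$ with probability at least $1/4$.*

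*Proof.* The first claim holds because $A$ and $W$ only grow and $a_T$ never changes. For an irregular positive assignment, the second claim is Lemma 2.

Let $y$ be negative and irregular, so that $Z_{a_T}(y)\cap V_T=\emptyset$ for some anchored $T$. Then $*\notin Y_{a_T}(y)$. Lemma 1 gives a variable in $Z(a_T,y)\cap\mathrm{var}(T)$. It lies in neither $S(a_T)$ nor $W$, and the extension adds it to $W$. ∎

It remains to give a procedure that, for a fixed state, either identifies $f$ or finds an irregular assignment. The state is fixed in the next two sections.

## 4 Halving games

We maintain a forest with one tree for each $a\in A$. Every node $u$ has a label $R_u\subseteq\Omega$, and the roots have label $\Omega$. A set $X$ *covers* $u$ if $R_u\neq\emptyset$ and $|X\cap R_u|\ge|R_u|/2$. A node with empty label has no children. Any other node $u$ has two ordered lists of children, possibly empty:

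- *replies*, each tagged with a set $Y$ that covers $u$, and labelled $R_u\setminus Y$;
- *cuts*, each tagged with a set $Z$ that does not cover $u$, and labelled $R_u\cap Z$.

Labels at least halve along each edge. So nodes with nonempty labels have depth at most $\log p$, and all nodes have depth at most $\ell$.

**Definition 3.** Given an assignment $y$, a *prover* and a *skeptic* play in the tree of $a$, starting at the root. At a node $u$ the prover resigns, moves to a cut, or *challenges*. A challenge is legal only if $Y_a(y)$ covers $u$. After a challenge, the skeptic concedes or moves to a reply. Play ends with a resignation or a concession, and the prover wins in the latter case.

A pure strategy $\sigma$ of the prover prescribes a move at every node of the forest. A pure strategy $\beta$ of the skeptic prescribes a move at every node of one tree. A node is *consistent* with a strategy if the strategy makes all the moves that the path to this node requires of its player.

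Let $w^\sigma$ be the indicator vector of the nodes consistent with $\sigma$ at which $\sigma$ challenges. Let $b^\beta$ be the indicator vector of the nodes consistent with $\beta$ at which $\beta$ concedes; it is zero outside the tree of $\beta$. Then $\langle w^\sigma,b^\beta\rangle$ is $1$ if $\sigma$ beats $\beta$, and $0$ otherwise.

Let $P(y)$ be the convex hull of the vectors $w^\sigma$ with $\sigma$ legal for $y$. For $w\in P(y)$ we have $\langle w,b^\beta\rangle\in[0,1]$. A linear function $\langle c,w\rangle$ is minimized over $P(y)$ in polynomial time, with a pure strategy as minimizer, by the recursion
$$\mathrm{val}(u)=\min\Big\{0,\ \min_{u'\text{ cut of }u}\mathrm{val}(u'),\ c_u+\sum_{u'\text{ reply of }u}\mathrm{val}(u')\Big\},\tag{3}$$
where the last option is present only if a challenge at $u$ is legal.

For an anchored term $T$, let $\beta_T$ be the following strategy in the tree of $a_T$: move to the first reply whose tag is disjoint from $V_T$, and concede if there is none. Write $b_T=b^{\beta_T}$.

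Say that $\beta$ *keeps* $v$ if it never moves to a reply whose tag contains $v$. Let $y$ be negative. For each $a$ with $Z_a(y)\ne\emptyset$, consider the *auxiliary game* in the tree of $a$: the skeptic first chooses $v\in Z_a(y)$ in secret, and must then keep $v$. This game has perfect recall, so Fact 2 applies. If its value for the prover is less than $\gamma$, we say that $y$ is *blocked* at $a$.

If $y$ is blocked nowhere, combine the prover's optimal strategies, resigning in the trees with $Z_a(y)=\emptyset$. This gives a vector $h\in P(y)$, the *hint* for $y$. If $y$ is also regular, then each $\beta_T$ keeps an element of $Z_{a_T}(y)$, namely any element of $Z_{a_T}(y)\cap V_T$. Hence
$$\langle h,b_T\rangle\ge\gamma\quad\text{for every anchored }T.\tag{4}$$

The forest grows through *offers* of tags to lists. The $c$-th offer made to a list is accepted with probability $\min(1,p^4/c)$, using a fresh coin, as in reservoir sampling [19]. An accepted tag creates a child at the end of the list. Children are never removed. A round makes either no offers, or offers to the existing nodes by one of two rules.

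- **Rule (+).** We are given a positive $y$ and a point $w\in P(y)$, written as a mixture of pure strategies. Draw $\sigma$ from the mixture. In the tree of each $a$, offer $Y_a(y)$ to the reply list of every node $u$ with $w^\sigma_u=1$.
- **Rule (−).** We are given a negative $y$ blocked at $a$. Draw $(v,\beta)$ from the skeptic's optimal strategy in the auxiliary game. In the tree of $a$, offer $Z_a(y)$ to the cut list of every node that is consistent with $\beta$, has nonempty label, and is not covered by $Z_a(y)$.

To analyse this growth we introduce two kinds of *types*.

- An anchored term $T$ is a type. Its lists are the reply lists in the tree of $a_T$, and a tag *fits* it if the tag is disjoint from $V_T$.
- A pair $(a,N)$, with $N$ an $a$-piece, is a type. Its lists are the cut lists in the tree of $a$, and a tag *fits* it if the tag contains $N$.

There are at most $s+s^6p\le p^2$ types.

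**Definition 4.** A node in the tree of a type is *canonical* for that type if, whenever the path to the node takes a child from one of the type's lists, it takes the first child with a fitting tag. A *miss* for the type is an offer of a fitting tag to one of its lists, at a canonical node, while that list contains no fitting tag.

Since lists grow only at the end, whether a node is canonical never changes.

**Lemma 4.** *Under Rule (+), if $y$ satisfies an anchored term $T$, a miss occurs with probability at least $\langle w,b_T\rangle$. Under Rule (−), a miss occurs with probability at least $\gamma$.*

*Proof.* Under Rule (+), $\sigma$ beats $\beta_T$ with probability $\langle w,b_T\rangle$. In that case the last node $u$ of the play is canonical for $T$, has no fitting reply, and has $w_u^\sigma=1$. The tag offered there fits $T$ by (2).

Under Rule (−), write $Z=Z_a(y)$, and draw $N$ as in (1), independently of $(v,\beta)$. Let $\sigma_N$ challenge at the nodes covered by $Z$. At other nodes it takes the first cut whose tag contains $N$, and resigns if there is none. This strategy is legal because $Z\subseteq Y_a(y)$.

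Since $y$ is blocked, $\sigma_N$ wins with probability less than $\gamma$. On the other hand $\Pr[v\in N]\ge2\gamma$. So, with probability at least $\gamma$, we have $v\in N$ and the prover resigns at some node $u$.

Along this play every cut tag contains $v$ and no reply tag does. Hence $v\in R_u$. The node $u$ is consistent with $\beta$ and not covered by $Z$, so $Z$ is offered to its cut list. It is canonical for $(a,N)$ and has no fitting cut, while $Z\supseteq N$ fits. This is a miss. ∎

A *run* starts with the roots alone and lasts at most $M$ rounds. The input of each round may depend arbitrarily on the past. The run stops with an *overflow* if, at the end of a round, the forest has more than $D$ nodes.

**Lemma 5.** *A run overflows with probability at most $1/4$. The expected number of rounds containing a miss is at most $M/s^3$.*

*Proof.* A list receives at most one offer per round. Conditionally on its creation, a node therefore has in expectation at most $2p^4(1+\ln M)\le p^5$ children. The expected size of the forest is at most $p\sum_{j\le\ell}p^{5j}\le 2D/p$. Markov's inequality gives the first claim.

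Fix a type and a node, identified by its order of creation. Let $\pi_1,\pi_2,\dots$ be the acceptance probabilities of the successive misses for this type at this node. The sequence ends as soon as one of these offers is accepted. Since $e^\pi(1-\pi)\le1$, the process
$$e^{\pi_1+\dots+\pi_j}\cdot\mathbf 1[\text{the first }j\text{ of these offers are rejected}]$$
is a nonnegative supermartingale starting at $1$; it is held constant after the last miss. If $\sum_j\pi_j>s$, the process exceeds $e^{s-1}$ before the last miss. This has probability at most $e^{1-s}$.

Only the first $D$ nodes can receive offers. So, except with probability $p^2De^{1-s}$, we have $\sum_j\pi_j\le s$ for all types and nodes. In that case a list that receives $c$ offers in the whole run has at most $s(1+c/p^4)$ misses for each type.

Now fix a type and a round. The offers to the type's lists go to nodes consistent with a single strategy: $\sigma$ for a type $T$, and $\beta$ for a type $(a,N)$. The nodes that are both canonical and consistent with that strategy form a subtree containing the root. Each of its nodes has at most one reply and one cut in the subtree. Hence fewer than $2p$ of them have depth at most $\log p$.

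The type's lists at canonical nodes thus receive at most $2pM$ offers in the whole run. Summing over nodes and types, the expected number of rounds with a miss is at most
$$Mp^2De^{1-s}+p^2s\Big(D+\frac{2pM}{p^4}\Big)\le\frac M{s^3}.$$
Here we used $D=2^{O(\log^2s)}$, $M\ge D^{10}$ and $p=s^{15}$. ∎

## 5 Perceptrons with hints

We identify a polynomial of degree at most $d$, with one variable for each of at most $D$ nodes, with its coefficient vector. This vector has at most $L$ entries, and norms of polynomials refer to it.

The next lemma uses the truncated Chebyshev expansion of a power, due to Newman and Rivlin, in the probabilistic form of [18].

**Lemma 6.** *There is a polynomial $g$ of degree at most $d$, with $\|g\|_1\le3^d$, such that $q(t)=g(1-t)$ satisfies, for all $t,t'\in[0,1]$,*
$$q(t)\ge(1-t)^m-\frac1{16s},\qquad q(t)+q'(t)(t'-t)\le(1-t')^m+\frac1{8s}.$$

*Proof.* Let $C_j$ be the Chebyshev polynomials, and let $X$ be a sum of $m$ independent uniform signs. From $\mathbb E\cos(X\theta)=\cos^m\theta$ we get $\mathbb E\,C_{|X|}(x)=x^m$. Put
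$$g(x)=\mathbb E\big[C_{|X|}(x)\,\mathbf 1[|X|\le d]\big].$$
The recurrence $C_{j+1}=2xC_j-C_{j-1}$ gives $\|C_j\|_1\le3^j$, so $\|g\|_1\le 3^d$.

On $[-1,1]$ we have $|C_j|\le1$ and $|C_j'|\le j^2$. By Hoeffding's inequality, $\Pr[|X|>d]\le2e^{-d^2/(2m)}\le1/(16sm^2)$. Hence, on $[0,1]$, $q$ and $q'$ are within $1/(16s)$ of $(1-t)^m$ and its derivative. This proves the first inequality. The second follows from the convexity of $(1-t)^m$. ∎

For the current forest define the unknown polynomial
$$G^*(w)=\sum_{T\text{ anchored}}q(\langle w,b_T\rangle)-\frac12 .$$
The norm $\|\cdot\|_1$ is submultiplicative, so $\|G^*\|_2\le s3^dL+1\le L^2$.

Let $w\in P(y)$. If $y$ is positive, Lemma 6 and $(1-t)^m\ge1-mt$ give
$$G^*(w)\ge\begin{cases}\frac14-m\langle w,b_T\rangle&\text{if $y$ satisfies an anchored term }T,\\ -1&\text{in any case.}\end{cases}\tag{5}$$
If $y$ is negative and has a hint $h$, Lemma 6 gives
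$$G^*(w)+\langle\nabla G^*(w),h-w\rangle\le\sum_{T\text{ anchored}}(1-\langle h,b_T\rangle)^m-\frac38\le\begin{cases}-\frac14&\text{if $y$ is regular,}\\ s&\text{in any case.}\end{cases}\tag{6}$$
The regular case uses (4) and $(1-\gamma)^m\le1/(8s)$. Both (5) and (6) are linear in the coefficients of $G^*$.

The learner keeps a polynomial $G$ of degree at most $d$, with $\|G\|_1\le(d+1)LM$. Put $H=d^2(d+1)LM$. On the unit cube, $H$ bounds $|G|$. It also bounds the second derivative of $G$ along any vector with entries in $[-1,1]$.

Given $y$, we compute a point $w(y)\in P(y)$ by the Frank–Wolfe method (see [15] for nonconvex objectives). Start at $w=0$, which is the strategy of resigning. Use (3) to find a legal $\sigma$ minimizing $\langle\nabla G(w),w^\sigma-w\rangle$. If this quantity is below $-1$, replace $w$ by $w+(w^\sigma-w)/H$ and repeat.

Each step decreases $G(w)$ by at least $1/H-H/(2H^2)=1/(2H)$, so there are at most $4H^2$ steps. The final point $w=w(y)$ is an explicit mixture of pure strategies, and
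$$\langle\nabla G(w),h-w\rangle\ge-1\qquad\text{for all }h\in P(y).\tag{7}$$
Ties are broken in a fixed way. The computation is then deterministic and uses no queries.

A *phase* is the following run. Initially $G=0$. In each of at most $M$ rounds, do the following.

1. Ask an equivalence query with the hypothesis $y\mapsto\mathbf 1[G(w(y))>0]$. If it succeeds, stop. Otherwise let $y$ be the counterexample and $w=w(y)$.
2. If $y$ is positive, add to $G$ the vector $U$ defined by $\langle U,K\rangle=K(w)$ for all polynomials $K$ of degree at most $d$. Then apply Rule (+).
3. If $y$ is negative, compute the sets $Z_a(y)$ and solve the auxiliary games. If $y$ is blocked at some $a$, apply Rule (−) for one such $a$. Otherwise, with $h$ the hint, add to $G$ the vector $U$ defined by
$$\langle U,K\rangle=-K(w)-\langle\nabla K(w),h-w\rangle.$$
4. On overflow, stop. If the forest has changed, reset $G$ to $0$.

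An unsuccessful phase outputs the counterexample of a uniformly random one of its rounds.

The entries of each $U$ have absolute value at most $d+1$, so the bound on $\|G\|_1$ is maintained. The entries of $w(y)$ are integer multiples of $H^{-4H^2}$, and hints have bit length polynomial in $D$. All numbers therefore have $M^{O(1)}$ bits. A phase, including the construction of circuits for its hypotheses, takes expected time $\mathrm{poly}(n)M^{O(1)}$.

**Lemma 7.** *With probability at least $1/(20s)$, a phase succeeds or outputs an irregular assignment.*

*Proof.* We first apply the perceptron argument of Novikoff [16]. Every update satisfies $\langle U,G\rangle\le1$ just before it is made. For a positive counterexample this holds because $G(w)\le0$. For a negative one it follows from $G(w)>0$ and (7). So each update increases $\|G\|_2^2$ by at most $2+(d+1)^2L\le L^2$.

Call $\langle U,G^*\rangle$ the *gain* of the update. Between two resets the forest is fixed, and so is $G^*$. If $t$ updates are made in such an interval, their gains sum to $\langle G,G^*\rangle\le L^3\sqrt t$. There are at most $D+1$ intervals. By Cauchy–Schwarz, the total gain is at most
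$$L^3\sqrt{(D+1)M}\le L^9\le M/100.$$

Let $\tau$ be the number of counterexamples, $I$ the number of irregular ones, and $J$ the number of blocked ones. If the counterexample of round $t$ is positive and regular, let $e_t=\langle w,b_T\rangle$, where $T$ is the first anchored term it satisfies. Otherwise let $e_t=0$. There are $\tau-J$ updates, so (5) and (6) yield
$$\frac{\tau-J}4-(s+1)I-m\sum_te_t\le\frac M{100}.$$

Apply Lemma 4 in each round, conditionally on the past and on the counterexample. With Lemma 5 this gives
$$\mathbb E\Big[\gamma J+\sum_te_t\Big]\le\frac M{s^3}.$$
Since $m\gamma\ge1/4$ and $m\le s^2$, we obtain
$$\frac{\mathbb E\,\tau}4\le(s+1)\,\mathbb E\,I+\frac M{100}+\frac Ms.$$

If the phase succeeds with probability at least $1/4$, we are done. Otherwise, by Lemma 5, $\tau=M$ with probability at least $1/2$. Then $(s+1)\,\mathbb E\,I\ge M/10$, and so $\mathbb E\,I\ge M/(20s)$. Given the run, the phase has either succeeded or outputs an irregular assignment with probability $I/\tau\ge I/M$. The lemma follows by averaging. ∎

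## 6 Sat-k-DNF

The learner starts from the empty state. It repeatedly runs a phase and, if the phase is unsuccessful, extends the state by its output. After $s^6$ unsuccessful phases it starts a new attempt from the empty state.

By Lemmas 3 and 7, whatever the past, a phase and its extension either identify $f$ or increase $\Phi$ with probability at least $1/(80s)$. Within one attempt this can happen at most $s^4+s+1$ times. The expected number of phases in an attempt is therefore at most
$$80s(s^4+s+1)\le s^6/2.$$
By Markov's inequality, each attempt succeeds with probability at least $1/2$. The total expected time is $\mathrm{poly}(n)M^{O(1)}$, and the learner stops only after a successful equivalence query. This establishes our main result.

**Theorem 1.** *Sat-$k$-DNF formulas with $n$ variables and at most $s$ terms are exactly learnable from membership and equivalence queries by a randomized algorithm with expected running time*
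$$\mathrm{poly}(n)\,2^{O(\sqrt k\,\log^3s)}.$$
*Under every distribution they are PAC learnable with membership queries, with error $\varepsilon$ and confidence $1-\delta$, in expected time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))\,2^{O(\sqrt k\log^3s)}$.*

## 7 Limits of polynomial time

It is natural to ask whether $s$ can be removed from the exponent altogether. We show that it cannot, under the following assumption on local pseudorandom generators.

*There are a constant $c$ and maps $\Gamma_\nu:\{0,1\}^\nu\to\{0,1\}^{\nu^2}$, each output bit depending on $c$ input bits, whose output on a uniform seed no polynomial-size circuits distinguish from uniform with non-negligible advantage.*

The argument combines three standard devices: the tree construction of Goldreich, Goldwasser and Micali [11], the computation records of Angluin and Kharitonov [5], and the unary encoding of Daniely and Vardi [10].

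Fix a constant $C$ and an integer $t>4C$. Split $\Gamma_\nu$ into maps $\Gamma^1,\dots,\Gamma^\nu$ from $\{0,1\}^\nu$ to itself. For a seed $x$ and $u\in[\nu]^t$, let $\theta_x(u)$ be the first bit of $\Gamma^{u_t}(\cdots\Gamma^{u_1}(x)\cdots)$. The whole table $\theta_x$ is pseudorandom, by a hybrid argument over the polynomially many applications of $\Gamma_\nu$.

Tracing $\theta_x(u)$ back to $x$ gives a $c$-ary tree of depth $t$. Each node carries a position in $[\nu]$, and each internal node also carries a predicate on $c$ bits. The positions at the leaves refer to $x$.

The *record* of $u$ lists $u$ and then these positions and predicates, from the root down. It does not depend on $x$. For large $\nu$ it consists of a constant number of entries in $[\nu]$, and each entry after the first $t$ is a fixed function of at most two earlier ones. Encode each entry as a unit vector of length $\nu$, so that $n=O(\nu)$.

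Let $f_x$ equal $\theta_x(u)$ on the record of $u$, and $1$ on all other strings. It is the disjunction of the following groups of terms.

- For each block, $O(\nu^2)$ disjoint terms say that it is not a unit vector: it is zero, or its first two ones are at given positions.
- For each computed entry, at most $\nu^3$ disjoint terms fix the blocks involved to unit vectors that violate its rule.
- For each choice of predicates and leaf bits that makes the tree evaluate to $1$, there is a group with a single term. This term fixes the predicate blocks. In the block of a leaf with chosen bit $e$, it sets to $0$ every position $i$ with $x_i\ne e$.

The number $k$ of groups depends only on $c$ and $t$. Hence $f_x$ is a Sat-$k$-DNF with $s=O(\nu^3)$ terms.

Suppose that Sat-$k$-DNF is PAC learnable with membership queries in expected time $O((ns)^C)=O(\nu^{4C})$, for $\varepsilon=\delta=1/10$. Given a table $\theta$, simulate the learner under the uniform distribution on records, using $\theta$ for their labels and answering $1$ elsewhere. Stop it at ten times its time bound. Accept if its hypothesis agrees with $\theta$ on at least $9/10$ of the records.

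This test has polynomial size and accepts $\theta_x$ with probability at least $4/5$. If $\theta$ is uniform, the learner sees only $o(\nu^t)$ entries, and the others are independent of its hypothesis. By Hoeffding's inequality the test then accepts with probability $o(1)$. This contradiction proves the following.

**Theorem 2.** *Under the assumption above, for every $C$ there is a constant $k$ such that Sat-$k$-DNF is not PAC learnable with membership queries in time $O((ns)^C)$. In particular, there is no learner with running time $\varphi(k)\,\mathrm{poly}(n,s)$, for any function $\varphi$.*

## 8 Decision trees

As observed in [7], the accepting paths of a decision tree form a Sat-1-DNF. A union of $k$ trees is therefore a Sat-$k$-DNF with at most one term per leaf. The complement of an intersection of $k$ trees is again such a union. Theorem 1 thus has the following consequence, with no restriction on depth.

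**Theorem 3.** *Unions and intersections of $k$ decision trees with $s$ leaves in total are exactly learnable from membership and equivalence queries in expected time $\mathrm{poly}(n)\,2^{O(\sqrt k\log^3s)}$.*

## References

[1] H. Aizenstein, A. Blum, R. Khardon, E. Kushilevitz, L. Pitt and D. Roth. On learning read-$k$-satisfy-$j$ DNF. *SIAM J. Computing*, 27(6), 1998.

[2] J. Alman, S. Nadimpalli, S. Patel and R. A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[3] J. Alman, S. Nadimpalli, S. Patel and R. A. Servedio. DNF learning via locally mixing random walks. arXiv:2505.18839, 2025.

[4] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[5] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Computer and System Sciences*, 50(2), 1995.

[6] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

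[7] F. Bergadano, D. Catalano and S. Varricchio. Learning Sat-$k$-DNF formulas from membership queries. In *Proc. STOC*, 1996.

[8] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. *J. Computer and System Sciences*, 51(3), 1995.

[9] N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123(1), 1995.

[10] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proc. COLT*, 2021.

[11] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. ACM*, 33(4), 1986.

[12] A. Harutyunyan, T.-N. Le, A. Newman and S. Thomassé. Domination and fractional domination in digraphs. arXiv:1708.00423, 2017.

[13] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *J. Computer and System Sciences*, 68(2), 2004.

[14] D. Koller, N. Megiddo and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. In *Proc. STOC*, 1994.

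[15] S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

[16] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symp. on the Mathematical Theory of Automata*, 1962.

[17] S. Pednekar and S. Podder. On the approximate non-deterministic degree of total Boolean functions. arXiv:2605.23336, 2026.

[18] S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9(2), 2014.

[19] J. S. Vitter. Random sampling with a reservoir. *ACM Trans. Mathematical Software*, 11(1), 1985.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Computer and System Sciences*, 43(3), 1991.
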